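# A Short Convergence Proof for Approximate Bilevel Difference Convex Programming in Bayesian Risk MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximate bilevel difference convex programming (ABDCP) algorithm of Lin and Zhou for Bayesian risk Markov decision processes. Their main theorem asserts that the value of the computed controller is within any prescribed $\epsilon$ of the optimal value in the supremum norm. The assertion is false as printed, and we give a short, elementary proof of a corrected theorem. The supremum-norm bound holds, with no additional assumption on the model or the risk measure, once each belief is stored together with its truncations and the stopping test is replaced. With the original belief sets, the same proof gives convergence at the prior when the likelihoods are positive. Counterexamples show that these qualifications cannot simply be dropped.

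## 1 Introduction

When the parameters of a Markov decision process (MDP) are learned from limited data, a planner has to guard against estimation error. The Bayesian risk MDP (BR-MDP) of Lin, Ren, and Zhou (2022) does so by applying a risk measure to the current posterior at every stage. The posterior then becomes a continuous component of the state.

Lin and Zhou (2025) treat the infinite-horizon problem with ABDCP, which interpolates over a growing finite set of posteriors. Their Theorem 3.7 states that the output policy $\hat\pi^*$ satisfies

$$\|\hat V^{\hat\pi^*}-V^*\|_\infty\le\epsilon. \tag{1}$$

Its proof uses geometric set cover, concavity and Lipschitz continuity of the value function, and the claim that a stored belief close to a posterior receives interpolation weight close to one. The last claim fails at the boundary of the simplex. When $(\frac12,\frac12,0)$ is interpolated, a belief with positive third coordinate gets weight zero, however close it is. In fact (1) is false for the printed algorithm, so we cannot prove that statement unchanged.

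This paper makes two contributions. First, we prove (1) for a slightly modified algorithm, and convergence away from the boundary for the original iteration. A single argument gives both, using only compactness, continuity and Markov's inequality. The simplification is to bound the *optimal value* of the interpolation program by exhibiting one feasible point, so that nothing needs to be known about its solution. Second, we show by example that a correction is unavoidable. No result of Lin and Zhou is used.

Section 2 reviews earlier work and the model. Section 3 states the convergence results, Section 4 gives the counterexamples, and Section 5 concludes. The convergence theorem is proved in Appendix A.1 and the supplementary results in Appendix A.2.

## 2 Background

### 2.1 Related Literature

Interpolation over finitely many beliefs is classical for partially observable MDPs (Lovejoy 1991; Hauskrecht 2000). ABDCP takes its weights and belief generation from Poupart et al. (2015), and a similar generation rule appears in Pineau, Gordon, and Thrun (2003). We know of no convergence proof for ABDCP other than that of Lin and Zhou.

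Closest to our argument is Theorem 1 of Yu and Bertsekas (2004), which derives convergence in the risk-neutral case from uniform continuity and contraction. We follow that pattern. They assume, however, that all beliefs receiving positive weight are uniformly close to the target. For the sets generated by ABDCP this can fail, and a substitute has to be proved.

Our other tools are also known. The packing argument for farthest-point insertion goes back to Gonzalez (1985). The continuity argument for the risk measure is the simplex case of Gale, Klee, and Rockafellar (1968). The value of the interpolation program is the squared local dual quantization error of Pagès and Wilbertz (2012). Our feasible point, a mixture of one stored belief and the corners, is the one used in "sawtooth" interpolation (see Hauskrecht 2000). We prove everything that we use.

### 2.2 Preliminary: Bayesian Risk MDPs

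The state space $\mathcal S$, action space $\mathcal A$ and parameter space $\Theta$ are finite, and $K=|\Theta|$. Action $a$ in state $s$ costs $C(s,a,\xi)$ and leads to $s'=g(s,a,\xi)$, where $\xi\sim f(\cdot;\theta)$. The discount factor is $\gamma\in[0,1)$. Since ABDCP reads $\xi$ off the transition $(s,a,s')$, we let $\xi$ range over a finite set $\Xi$.

Let $\mathcal M$ be the simplex of beliefs on $\Theta$, with the Euclidean norm $\|\cdot\|$. Its diameter is at most $\sqrt2$, and its *corners* are the point masses $\mathbf 1_\theta$. Write

$$P_\mu(\xi)=\sum_\theta\mu(\theta)f(\xi;\theta),\qquad \mu^\xi(\theta)=\frac{\mu(\theta)f(\xi;\theta)}{P_\mu(\xi)}.$$

The posterior $\mu^\xi$, denoted $\mu^{sas'}$ by Lin and Zhou, depends only on $\mu$ and $\xi$. If $P_\mu(\xi)=0$ we set $\mu^\xi=\mu$, a convention that affects no value below. Let $p$ be the smallest positive value of $f$.

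### 2.3 Preliminary: Risk Measure

For $Z\in\mathbb R^\Theta$, the risk measure has the form

$$\rho_\mu(Z)=\inf_{\phi\in\Phi}\sum_\theta\mu(\theta)\Psi(Z(\theta),\phi).$$

It is real-valued, monotone and translation invariant. Convexity will not be needed. Because $\rho_\mu$ ignores coordinates of zero mass, these properties give

$$|\rho_\mu(Z)-\rho_\mu(Z')|\le\max_{\theta:\,\mu(\theta)>0}|Z(\theta)-Z'(\theta)|. \tag{2}$$

The number $\rho_\mu(0)$ does not depend on $\mu$. Put $B=(\max|C|+|\rho_\mu(0)|)/(1-\gamma)$.

## 3 Algorithm and Analysis

### 3.1 Bellman Equation and Continuity

The Bellman operator acts on bounded functions on $\mathcal S\times\mathcal M$ by

$$(\mathcal TV)(s,\mu)=\min_a\rho_\mu\Big(\theta\mapsto\sum_\xi f(\xi;\theta)\big[C(s,a,\xi)+\gamma V(g(s,a,\xi),\mu^\xi)\big]\Big). \tag{3}$$

Fixing $a=\pi(s,\mu)$ gives an operator $\mathcal T^\pi$. Both operators are monotone, and both are $\gamma$-contractions by (2). The nested risk $V^\pi=\lim_j(\mathcal T^\pi)^j0$ is therefore the fixed point of $\mathcal T^\pi$.

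We use the usual *comparison principle*: if $F$ is a monotone contraction and $V\le FV$, then $V\le F^jV$ for all $j$, so $V$ lies below the fixed point of $F$. In particular, the fixed point of $\mathcal T$ lies below every $V^\pi$, with equality for a greedy policy. It is thus the optimal value $V^*$, and $|V^*|\le B$.

**Lemma 3.1 (Continuity).** *The maps $(\mu,Z)\mapsto\rho_\mu(Z)$ and $\mu\mapsto V^*(s,\mu)$ are continuous.*

Since $\mathcal M$ is compact, we may fix a *modulus* for $V^*$. This is a bounded nondecreasing function $\omega$ with $\omega(r)\to0$ as $r\to0$ and

$$|V^*(s,\lambda)-V^*(s,\nu)|\le\omega(\|\lambda-\nu\|)\quad\text{for all }s,\lambda,\nu.$$

### 3.2 Approximate Bilevel Difference Convex Programming

The initial set $\hat{\mathcal M}_1$ consists of the corners and the prior $\mu_1$. Fix $n\ge1$. Iteration $k$ of ABDCP has four steps.

1. **Interpolate.** For each $\nu$ in $R_k=\{\mu^\xi:\mu\in\hat{\mathcal M}_k,\ \xi\in\Xi\}$, choose a probability vector $w_k(\cdot,\nu)$ on $\hat{\mathcal M}_k$ attaining
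$$\sigma_k^2(\nu)=\min_w\Big\{\sum_\lambda w(\lambda)\|\lambda-\nu\|^2:\ \sum_\lambda w(\lambda)\lambda=\nu\Big\}. \tag{4}$$
Define $\mathcal T_k$ and $\mathcal T_k^\pi$ on $\mathcal S\times\hat{\mathcal M}_k$ by replacing $V(s',\mu^\xi)$ in (3) with $\sum_\lambda w_k(\lambda,\mu^\xi)V(s',\lambda)$.

2. **Optimize.** Let $\hat V_k$ maximize a positively weighted sum of the entries of $V$ subject to $V\le\mathcal T_kV$. This is the bilevel program, which we take to be solved exactly, as in the original analysis. Let $\hat\pi_k$ be greedy for $\hat V_k$.

3. **Evaluate.** The controller value $\hat V^{\hat\pi_k}$, as defined by Lin and Zhou, is the fixed point of $\mathcal T_k^{\hat\pi_k}$.

4. **Expand.** Form $\hat{\mathcal M}_{k+1}$ by adding the $n$ points of $R_k\setminus\hat{\mathcal M}_k$ farthest from $\hat{\mathcal M}_k$, or all of them if there are fewer.

Step 4 is the rule described in the text and proof of Lin and Zhou, whose pseudocode prunes the candidates incrementally. Our convergence results hold for any version that retains one farthest point.

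The operators $\mathcal T_k$ and $\mathcal T_k^\pi$ are again monotone contractions. By comparison, $\hat V_k$ is the fixed point of $\mathcal T_k$, so $|\hat V_k|\le B$. By greediness it is also fixed by $\mathcal T_k^{\hat\pi_k}$. Hence

$$\hat V^{\hat\pi_k}=\hat V_k. \tag{5}$$

The printed stopping test, $\|\hat V^{\hat\pi_k}-\hat V_k\|_\infty\le\epsilon$, is therefore always passed at $k=1$. We first let the iteration run indefinitely, as the original proof does, and then supply a valid test.

Our only other change concerns the boundary. For $0\le\tau<\max_\theta\lambda(\theta)$, the *truncation* of $\lambda$ at level $\tau$ is obtained by setting all coordinates that are at most $\tau$ to zero and renormalizing. In **ABDCP with truncations**, each belief that enters the set, including $\mu_1$, brings all its truncations with it. This costs at most $K-2$ extra points per belief. For $K=2$ it changes nothing.

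### 3.3 Convergence

Let $\delta_k=\max_{\nu\in R_k}\operatorname{dist}(\nu,\hat{\mathcal M}_k)$, and write $\min\nu$ for the smallest coordinate of $\nu$.

**Lemma 3.2 (Interpolation).** *With or without truncations, $\delta_k\to0$. Moreover, for $\nu\in R_k$:*

*(a) with truncations, $\sigma_k^2(\nu)\le2(K+1)\sqrt{\delta_k}$;*

*(b) in either version, $\sigma_k^2(\nu)\le2\delta_k/\min\nu$ if $\min\nu>0$.*

For $\mu\in\hat{\mathcal M}_k$, define the error

$$e_k(\mu)=\max_s|\hat V^{\hat\pi_k}(s,\mu)-V^*(s,\mu)|.$$

The norm in (1) is the maximum of $e_k$ over $\hat{\mathcal M}_k$.

**Theorem 3.3.**

*(a) For ABDCP with truncations, $\|\hat V^{\hat\pi_k}-V^*\|_\infty\to0$.*

*(b) For the original iteration, suppose that $f(\xi;\theta)>0$ for all $\xi,\theta$. Then, for every $m>0$, $e_k\to0$ uniformly on $\{\mu\in\hat{\mathcal M}_k:\min\mu\ge m\}$. In particular, $e_k(\mu_1)\to0$ if $\mu_1$ has full support.*

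Full support is no restriction, since parameters of zero prior mass can be removed from $\Theta$.

The proof also provides a stopping test. For functions $U$ on $\hat{\mathcal M}_k$, put

$$(F_kU)(\mu)=\gamma\max_\xi\sum_\lambda w_k(\lambda,\mu^\xi)\big[U(\lambda)+\omega(\|\lambda-\mu^\xi\|)\big].$$

This is a monotone $\gamma$-contraction. Let $U_k$ be its fixed point.

**Corollary 3.4.** *Let $\epsilon>0$. ABDCP with truncations and the test $\|U_k\|_\infty\le\epsilon$ stops after finitely many iterations, and its output satisfies (1). Under the hypotheses of Theorem 3.3(b), with $\mu_1$ of full support, the original iteration with the test $U_k(\mu_1)\le\epsilon$ stops, and then $e_k(\mu_1)\le\epsilon$. The modulus $\omega$ can be specified without knowing $V^*$.*

## 4 Counterexamples

Both examples concern the original iteration, with expectation as the risk measure and $\gamma=1/2$.

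**Proposition 4.1 (The printed theorem fails).** *There is a BR-MDP with $K=3$, positive likelihoods and a uniform prior such that, for every $n$ and $k$, some $\mu\in\hat{\mathcal M}_k$ satisfies*

$$V^*(s,\mu)-\hat V_k(s,\mu)\ge1/125\quad\text{for all }s.$$

*For $k=1$ this holds at $\mu=\mu_1$. The conclusion does not depend on which points of $R_k$ are added in Step 4.*

By (5), no stopping rule can then deliver (1) for $\epsilon<1/125$. Replacing $\hat V^{\hat\pi_k}$ by a true upper bound on $V^*$ does not help, because the printed test would then never be passed. The case $k=1$ shows that the printed test is invalid even at the prior.

**Proposition 4.2 (Positivity is needed in part (b)).** *There is a BR-MDP with $K=5$, some zero likelihoods and a prior of full support such that, for $n=1$, $\liminf_k e_k(\mu_1)>0$.*

## 5 Conclusion

Convergence of ABDCP follows from continuity of the optimal value and a bound on the variance of the interpolation weights. With the original belief sets, this variance is controlled only away from the boundary, and the supremum-norm guarantee fails. Storing truncations controls it everywhere and restores the guarantee. Our stopping test is conservative, and a sharper one would be useful in practice.

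## Appendix A: Technical Proof

### A.1 The Convergence Theorem

Both lemmas use the following observation.

> $(*)$ If two beliefs satisfy $\nu\ge(1-\eta)\lambda$ coordinatewise, with $0\le\eta\le1$, then $\nu$ is a mixture of $\lambda$, with weight $1-\eta$, and the corners, with total weight $\eta$.

Indeed, $\nu-(1-\eta)\lambda$ is nonnegative and has total mass $\eta$.

**Proof of Lemma 3.1.** As an infimum of linear functions, $\mu\mapsto\rho_\mu(Z)$ is concave and upper semicontinuous. If $\mu_j\to\mu$, then $\mu_j\ge(1-\eta_j)\mu$ for some $\eta_j\to0$. By $(*)$ and concavity,

$$\rho_{\mu_j}(Z)\ge(1-\eta_j)\rho_\mu(Z)+\eta_j\min_\theta\rho_{\mathbf 1_\theta}(Z)\longrightarrow\rho_\mu(Z).$$

So $\rho$ is continuous in $\mu$, and jointly continuous by (2).

Now let $V$ be continuous, fix $s,a$, and let $Z_\mu$ be the argument of $\rho_\mu$ in (3). Suppose $\mu_j\to\mu$. If $\mu(\theta)f(\xi;\theta)>0$, then $P_\mu(\xi)>0$ and so $\mu_j^\xi\to\mu^\xi$. Every limit point of the bounded sequence $Z_{\mu_j}$ therefore agrees with $Z_\mu$ on the support of $\mu$. Joint continuity and (2) give $\rho_{\mu_j}(Z_{\mu_j})\to\rho_\mu(Z_\mu)$. Hence $\mathcal T$ preserves continuity, and the uniform limit $V^*=\lim_j\mathcal T^j0$ is continuous. ∎

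**Proof of Lemma 3.2.** If $\delta_k>0$, iteration $k$ adds a point at distance at least $\delta_k$ from all points of $\hat{\mathcal M}_k$. If $\delta_k\ge c>0$ infinitely often, the compact set $\mathcal M$ would contain an infinite $c$-separated set. Thus $\delta_k\to0$.

Next, for $\lambda\in\hat{\mathcal M}_k$ and $\eta\ge0$,

$$\nu\ge(1-\eta)\lambda\quad\Longrightarrow\quad\sigma_k^2(\nu)\le2\eta. \tag{6}$$

For $\eta>1$ this holds because $\sigma_k^2\le2$ always. Otherwise the mixture in $(*)$ is feasible in (4). Its second moment about its mean $\nu$ is at most its second moment about $\lambda$, which is at most $2\eta$.

Take $\lambda\in\hat{\mathcal M}_k$ nearest to $\nu$, so that $\lambda(\theta)\le\nu(\theta)+\delta_k$ for all $\theta$.

(a) Put $\tau=\sqrt{\delta_k}$. We may assume $(K+1)\tau<1$, since $\sigma_k^2\le2$. The truncation $\lambda'$ of $\lambda$ at level $\tau$ belongs to $\hat{\mathcal M}_k$, and it discards mass at most $K\tau$. Each retained coordinate has $\lambda(\theta)>\tau$, so

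$$\nu(\theta)\ge\lambda(\theta)-\tau^2\ge(1-\tau)\lambda(\theta)\ge(1-\tau)(1-K\tau)\lambda'(\theta).$$

Apply (6) to $\lambda'$ with $\eta=(K+1)\tau$.

(b) With $\eta=\delta_k/\min\nu$ we have $\lambda\le(1+\eta)\nu$, and hence $\nu\ge(1-\eta)\lambda$. Apply (6). ∎

**Proof of Theorem 3.3.** Subtract the equations $\hat V_k=\mathcal T_k\hat V_k$ and $V^*=\mathcal TV^*$. By (2) and (5),

$$e_k(\mu)\le\gamma\max_{s',\xi}\sum_\lambda w_k(\lambda,\mu^\xi)\,|\hat V_k(s',\lambda)-V^*(s',\mu^\xi)|\le(F_ke_k)(\mu). \tag{7}$$

Let $m=0$ in case (a), and let $m>0$ be arbitrary in case (b). Put

$$G_k(m)=\{\mu\in\hat{\mathcal M}_k:\min\mu\ge m\},\qquad E(m)=\limsup_k\max_{G_k(m)}e_k,$$

where an empty maximum is zero. Let $D=\sup_k\max e_k+\sup\omega$, which is finite because $e_k\le2B$.

For $\mu\in G_k(m)$ we have $\min\mu^\xi\ge pm$. Lemma 3.2 therefore gives positive numbers $r_k\to0$ such that $\sigma_k^2(\mu^\xi)\le r_k^3$ for all $\mu\in G_k(m)$ and all $\xi$. By Markov's inequality, the points $\lambda$ with $\|\lambda-\mu^\xi\|>r_k$ carry total weight at most $r_k$. For large $k$, all the other points lie in $G_k(pm/2)$. So (7) yields

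$$\max_{G_k(m)}e_k\le\gamma\max_{G_k(pm/2)}e_k+\omega(r_k)+Dr_k.$$

Thus $E(m)\le\gamma E(pm/2)$. Iterating gives $E(m)\le\gamma^jD$ for every $j$, so $E(m)=0$. ∎

### A.2 The Stopping Test and the Counterexamples

**Proof of Corollary 3.4.** By (7) and comparison, $e_k\le U_k$. After (7), the preceding proof uses only that the functions $e_k$ are nonnegative, uniformly bounded and satisfy $e_k\le F_ke_k$. The functions $U_k$ share these properties, since $0\le U_k\le\sup\omega/(1-\gamma)$. They therefore tend to zero in the same sense. So each test is eventually passed, and it then certifies the stated bound.

It remains to specify a modulus. Let

$$\kappa(r)=\max\{|\rho_\mu(Z)-\rho_\nu(Z)|:\|\mu-\nu\|\le r,\ \|Z\|_\infty\le B\}.$$

By Lemma 3.1, $\kappa$ is bounded and $\kappa(r)\to0$ as $r\to0$. Put $L=3K/p$. We claim that the least modulus $\omega^*$ of $V^*$ satisfies

$$\omega^*(r)\le2\kappa(L\sqrt r)+\gamma\,\omega^*(L\sqrt r). \tag{8}$$

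If $\sqrt r\ge1/K$, then $L\sqrt r$ exceeds the diameter of $\mathcal M$, and (8) follows directly from (2) and (3).

Otherwise, let $\|\mu-\nu\|\le r$ and let $\mu'$ be the truncation of $\mu$ at level $\sqrt r$. It is within $3K\sqrt r$ of both beliefs. Replacing $\rho_\mu$ and $\rho_\nu$ by $\rho_{\mu'}$ in the two Bellman equations thus costs at most $2\kappa(L\sqrt r)$. If $\mu'(\theta)f(\xi;\theta)>0$ for some $\theta$, then $P_\mu(\xi)>p\sqrt r$ and $P_\nu(\xi)>0$, so

$$\|\mu^\xi-\nu^\xi\|\le2\|\mu-\nu\|_1/P_\mu(\xi)\le L\sqrt r.$$

Applying (2) to $\rho_{\mu'}$ proves (8). Iterating (8), we may take

$$\omega(r)=2\sum_{t\ge0}\gamma^t\kappa(u_{t+1}),\qquad u_0=r,\quad u_{t+1}=L\sqrt{u_t}.$$

This function is bounded and nondecreasing, and it tends to zero with $r$ by dominated convergence. ∎

**Common setting of the counterexamples.** Let $\mathcal S=\Xi$, $g(s,a,\xi)=\xi$, $\mathcal A=\{1,2\}$ and $\gamma=1/2$, and let $\rho$ be the expectation. The costs will satisfy $\sum_\xi f(\xi;\theta)C(s,a,\xi)=\mathbb 1\{\theta=a\}$. Values then do not depend on $s$, and the optimal one-step cost is $h(\mu)=\min\{\mu(1),\mu(2)\}$.

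The function $h$ is concave and positively homogeneous on $\mathbb R_+^\Theta$, and it vanishes at the corners. Since actions do not affect the future,

$$V^*(\mu)=\sum_{t\ge0}\gamma^t\sum_{\xi_1,\dots,\xi_t}h\big(\mu\,f(\xi_1;\cdot)\cdots f(\xi_t;\cdot)\big).$$

Hence $V^*-h$ is concave. Put $d_k=V^*-\hat V_k$ and $J_k(\nu)=h(\nu)-\sum_\lambda w_k(\lambda,\nu)h(\lambda)\ge0$. Subtracting the Bellman equations and applying Jensen's inequality to $V^*-h$ gives

$$d_k(\mu)\ge\frac12\sum_\xi P_\mu(\xi)\Big[J_k(\mu^\xi)+\sum_\lambda w_k(\lambda,\mu^\xi)d_k(\lambda)\Big]. \tag{9}$$

In particular $\min d_k\ge\frac12\min d_k$. So $d_k\ge0$, and every term in (9) is nonnegative.

**Proof of Proposition 4.1.** Let $\Theta=\Xi=\{1,2,3\}$, with $f(\xi;\theta)=1/5$ for $\xi=\theta$ and $2/5$ otherwise. Let $C=2-5\cdot\mathbb 1\{\xi=a\}$, and let $\mu_1$ be uniform.

Every non-corner point of $\hat{\mathcal M}_k$ has full support. Among these points, let $\mu=(x,y,z)$ maximize $(h(\mu)-\frac15)/\mu(3)$, and call the maximum $c$. Then $c>0$, because $h(\mu_1)=1/3$. The linear function

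$$\ell(v)=\tfrac15\big(v(1)+v(2)+v(3)\big)+c\,v(3)$$

satisfies $\ell\ge h$ on $\hat{\mathcal M}_k$, with equality at $\mu$. By symmetry assume $x\le y$, so that $x=\ell(\mu)\ge1/5$.

The constraint in (4) gives $J_k(\nu)\ge(h-\ell)(\nu)$. Also $P_\mu(\xi)\mu^\xi=\frac25v_\xi$, where $v_\xi$ is $\mu$ with coordinate $\xi$ halved. By (9) and homogeneity, $d_k(\mu)\ge\frac15(h-\ell)(v_\xi)$ for every $\xi$. There are two cases.

- If $y\ge2x$, then $(h-\ell)(v_2)=y/10\ge x/5$.
- If $y\le2x$, then $(h-\ell)(v_3)=\frac12(\frac15+c)z=\frac12\big(x-\frac{x+y}5\big)\ge x/5$.

In both cases $d_k(\mu)\ge x/25\ge1/125$. For $k=1$ the only non-corner point is $\mu_1$. ∎

**Proof of Proposition 4.2.** Let $\Theta=\{1,\dots,5\}$, $\Xi=\{u,v\}\cup\Theta$ and $q=3/5$. Set

$$f(u;\cdot)=\tfrac13(1,1,1,q^2,0),\qquad f(v;\cdot)=\tfrac13(1,1,1,0,q^2),$$

and put the remaining probability on $\xi=\theta$. Let $C=3\cdot\mathbb 1\{\xi=a\}$. With $\nu=(\frac13,\frac13,\frac13,0,0)$ and a small $\tau>0$, define

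$$\mu_1\propto\nu+\tau(q^{-1}\mathbf 1_4+\mathbf 1_5),\qquad x_j\propto\begin{cases}\nu+\tau q^j\mathbf 1_4,&j\text{ odd},\\ \nu+\tau q^j\mathbf 1_5,&j\text{ even}.\end{cases}$$

Apart from corners, the possible successors of $\mu_1$ are $x_1,x_2$, and those of $x_j$ are $x_{j+2},\nu$. We show that $\nu$ is never added.

Give the point $\nu+\tau a(\mathbf 1_4-\nu)+\tau b(\mathbf 1_5-\nu)$ the coordinates $(a,b)$. After rescaling, squared length is $a^2+b^2+ab/2$. Up to relative errors $O(\tau)$, uniform in $j$, we have $\mu_1=(1/q,1)$ and $x_j=(q^j,0)$ or $(0,q^j)$. Ignore these errors for the moment. Every $x_j$ is then at distance more than $1$ from $\mu_1$, and the corners are at distance of order $1/\tau$.

- Iteration 1 adds $x_2$. Its squared distance to $\mu_1$ exceeds $3.7$, while that of $x_1$ is below $2.7$.
- Iteration 2 adds $x_1$. Its distance to $x_2$ exceeds $q$, while $x_4$ and $\nu$ are within $q^2$ of $x_2$.
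- Once $x_1,\dots,x_j$ are stored, with $j\ge2$, the candidates are $x_{j+1}$, $x_{j+2}$ and $\nu$. The last two are within $q^j$ of $x_j$. The first is at distance at least $\frac{16}{15}q^j$ from the stored points on its own axis, and at least $\sqrt{1.06}\,q^j$ from those on the other axis. So $x_{j+1}$ is added.

The relative margins do not depend on $j$, so the same choices are made for all sufficiently small $\tau$.

Every stored non-corner point thus has positive mass on $\{4,5\}$. Consequently $\nu$ is interpolated by corners alone, and $J_k(\nu)=1/3$. For $k\ge3$, the point $x_1=\mu_1^u$ is stored, so (4) interpolates it by itself. Since $x_1^v=\nu$, two applications of (9) give

$$e_k(\mu_1)=d_k(\mu_1)\ge\tfrac1{12}P_{\mu_1}(u)P_{x_1}(v)>0,$$

and this bound does not depend on $k$. ∎
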